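# Weak noise can end collective bursts of map neurons at a rate that does not decay with network size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian mean-field model of Franović, Maslennikov, Bačić and Nekorkin describes $N$ electrically coupled, noisy, discontinuous map neurons by five variables. We construct an example that limits how far its agreement with the exact system can be extended. Let $\sigma$ be the noise intensity and $\epsilon$ the rate of the recovery variable. Under explicit conditions, verified for three parameter sets, an initially synchronous burst with a random initial potential ends within $n$ steps with probability at least $\mathrm{const}\cdot\sigma n$. This holds for $n$ between a constant and a small multiple of $1/(\epsilon+\sigma\sqrt{\ln(N/\sigma)})$. The bound is uniform in large $N$ and sharp up to the square root of the logarithm. For one of the sets, with coupling $c=1.3$ and a common random stimulus of amplitude $10^{-3}$, the burst lasts a time of exact order $1/\sigma$ when $\epsilon\ll\sigma\ll1$, for all large $N$ up to $\exp(\mathrm{const}/\sigma^2)$. Under the same stimulus, the Gaussian closure stays in the active phase for at least $\mathrm{const}/\epsilon$ steps. The results are asymptotic and do not cover the parameter values simulated in the original work.

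---

Cumulant closures replace a large noisy population by a few deterministic equations [1–3]. Franović, Maslennikov, Bačić and Nekorkin [4] derived such a mean-field (MF) model for the discontinuous neuron map of Ref. [5]. At weak noise they found good numerical agreement with the exact system, including the length of the bursting cycle. They attributed the discrepancies to finite-size fluctuations near stochastic bifurcations.

One might hope to turn this into a theorem: if the coupling synchronizes the neurons, the noise is weak and the network is large, then the MF model predicts how long a burst lasts. A single neuron leaves its active phase prematurely only with a probability exponentially small in $1/\sigma^2$. Averaging over the population reduces the noise variance by a factor $N$, and electrical coupling is known to protect bursting in this way in a continuous-time model [6].

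We show that no such theorem holds uniformly in the time-scale ratio $\epsilon$. In our examples, $(i)$ noise ends a synchronous burst at a rate at least proportional to $\sigma$, with a constant that does not decay with $N$. In the main example, $(ii)$ this order is exact under a weak common stimulus, and $(iii)$ the Gaussian closure misses the effect. The cause is that the population occasionally straddles the firing threshold. One group fires first and the other a step later. The coupling meanwhile lifts the first group back over the threshold, and its second reset pushes the whole population out of the active phase.

Several ingredients have precedents. Anomalous power laws in the noise intensity were found for synchronized chaotic populations by Teramae and Kuramoto [7], and for switching between chimera states by Zhang *et al.* [8]. Both effects rely on episodes of local transverse expansion, whereas here the fast transverse multiplier is uniformly smaller than one in modulus. That a discontinuity can separate nearby units despite linear stability is known from Refs. [9,10]. Termination of activity by a synchronous volley was observed numerically in networks of bistable neurons [11]. Escape at a rate proportional to the size of a hole is classical for expanding maps [12], and Section III adapts the growth-lemma technique of Refs. [13,14]. To our knowledge, the double-reset mechanism and the bounds uniform in $N$ are new.

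Section I introduces the model and states the results. Section II describes the mechanism and verifies the examples. Sections III and IV treat the population without and with a stimulus, and Section V discusses the scope of the results. The closure is analyzed in the Appendix.

## I. The population model and the main results

The population of Ref. [4], with a common stimulus $I_n$, is

$$
\begin{aligned}
x_{i,n+1}&=x_{i,n}+G(x_{i,n})-\beta H(x_{i,n}-d)-y_{i,n}+c(X_n-x_{i,n})+I_n+\sigma\xi_{i,n},\\
y_{i,n+1}&=y_{i,n}+\epsilon(x_{i,n}-J).
\end{aligned}\tag{1}
$$

Here $X_n=N^{-1}\sum_i x_{i,n}$, and $G(x)=x(x-a)(1-x)$ with $a=0.1$. The $\xi_{i,n}$ are independent standard normal variables, and $H$ is the step function with $H(0)=1$. We fix $J\in[0,1]$ and take $0<\sigma<1$, $\epsilon\ge0$.

A neuron *fires* at time $n$ if $x_{i,n}\ge d$. The firing fraction is $q_n$, and the population is *split* if $0<q_n<1$. We write $\Delta_n=\max_{i,j}|x_{i,n}-x_{j,n}|$.

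All neurons start at the same point $(X_0,y_0)$. The fast map of one neuron, and its two limiting values at the jump, are

$$
f(x)=x+G(x)-y_0-\beta H(x-d),\qquad v=d+G(d)-y_0,\qquad b=v-\beta .
$$

We use the detection level $\theta=0.2$ of Ref. [4] and define the end of the burst by

$$
\tau=\min\{n:X_n<\theta\}.
$$

We impose three conditions.

**(A) Chaotic active phase.** We have $\theta<b<d<v$, $G(b)>y_0$, $G(v)<y_0+\beta$, and $G'>0$ on $[b,v]$. The $f$-orbits of $b$ and $v$ never hit $d$.

**(B) Transverse contraction.** We have $|G'+1-c|<1$ on $[b,v]$.

**(C) A lethal fraction.** For some $p\in(0,1)$, the orbit of two groups with weights $p$ and $1-p$,

$$
\begin{gathered}
z_{n+1}=f(z_n)+c(Z_n-z_n),\qquad z'_{n+1}=f(z'_n)+c(Z_n-z'_n),\\
Z_n=pz_n+(1-p)z'_n,\qquad (z_1,z_1')=(b,v),
\end{gathered}\tag{2}
$$

reaches $Z_M<\theta$ at some time $M$, and $z_n,z_n'\ne d$ for $n<M$.

These conditions hold for the following sets, as shown in Section II.

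| Set | $c$ | $d$ | $\beta$ | $y_0$ | $p$ |
|---|---|---|---|---|---|
| 1 | 1.3 | 0.45 | 0.2 | 0.037 | 0.42 |
| 2 | 1.1 | 0.45 | 0.2 | 0.0405 | 0.3 |
| 3 | 1 | 0.67 | 0.1 | 0.11679 | 0.092 |

Sets 1 and 2 use the bursting neuron of Ref. [4], whose active phase persists up to $y\approx0.0408$, but with stronger coupling. Set 3 keeps the coupling of Ref. [4] and moves the threshold.

Put

$$
w=3\sigma\sqrt{\ln(N/\sigma)} .
$$

All constants below, including those in $O(\cdot)$, are independent of $N,\sigma,\epsilon$ and $n$.

**Theorem 1.** *Assume (A)–(C). Let $I_n=0$, and let $X_0$ be uniform on $[b,v]$ and independent of the noise. There are $h,C,N_0>0$ such that, whenever $N\ge N_0$ and $C\le n\le h/(\epsilon+w)$,*

$$
C^{-1}\sigma n\le\Pr(\tau\le n)\le Cwn .
$$

A weak fluctuating stimulus lets us remove the logarithm and follow the population through many splits.

**Theorem 2.** *Take set 1 and any $X_0\in[b,v]$. Let the $I_n$ be uniform on $[-\nu,\nu]$, with $\nu=10^{-3}$, and independent of each other and of the noise. There are $h,C,N_0>0$ such that, whenever $N\ge N_0$, $w\le h$ and $1\le n\le h/(\epsilon+\sigma^2)$,*

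$$
1-C\sigma n\le\Pr(\tau>n)\le 2e^{-\sigma n/C}+\sigma^2 .
$$

The condition $w\le h$ allows every $N$ up to $\sigma\exp(h^2/9\sigma^2)$.

The MF variables are the means $m_x,m_y$, the variances $S_x,S_y$ and the covariance $U$. We consider two closures. The *published closure* is Eq. (10) of the arXiv version of Ref. [4], with $I_n$ added to the equation for $m_x$. It discards the variance of the step term as a finite-size effect. That variance is in fact $\beta^2P(1-P)$, where $P$ is the firing probability. We therefore also consider the *complete closure*. At each step it takes the exact first and second moments of Eq. (1), with $X_n$ replaced by $m_x$, under the Gaussian law given by the five variables.

**Theorem 3.** *Take set 1 and start from $m_x\in[b,v]$, $m_y=y_0$, $S_x=S_y=U=0$. There is $h>0$ such that, for $\sigma\le h$ and every stimulus with $|I_n|\le\nu$, the complete closure satisfies*

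$$
0.295\le m_{x,n}\le0.51\qquad\text{whenever }\epsilon n\le h .
$$

*The same holds for the published closure as long as it is defined, that is, as long as its $S_x$ remains nonnegative.*

Thus, in the setting of Theorem 2, if $\sigma\to0$ and $\epsilon/\sigma\to0$, the closure overestimates the duration of the burst by a factor of order at least $\sigma/\epsilon$. If instead $\sigma/\epsilon\to0$, the network survives $h/(2\epsilon)$ steps with probability tending to one. The scale $\sigma\asymp\epsilon$ is therefore sharp.

## II. Lethal splitting of the population

We first verify the examples. Iterating Eq. (2) gives the following pairs $(z_n,z_n')$, rounded to six decimals.

| $n$ | Set 1 | Set 2 | Set 3 |
|---|---|---|---|
| 1 | 0.299625, 0.499625 | 0.296125, 0.496125 | 0.579237, 0.679237 |
| 2 | 0.455316, 0.253331 | 0.450504, 0.288650 | 0.670047, 0.579448 |
| 3 | 0.154139, 0.355618 | 0.172144, 0.340298 | 0.497021, 0.587829 |
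| 4 | 0.276113, 0.267187 | 0.271404, 0.298253 | 0.561936, 0.580878 |
| 5 | | 0.285472, 0.290387 | 0.576058, 0.579420 |
| 6 | | | 0.578581, 0.579151 |
| 7 | | | 0.578999, 0.579095 |
| 8 | | | 0.579057, 0.579073 |

In each column $z_2>d$, so the group that fired at time 0 fires again at time 2.

At the last listed time, $|z-z'|<0.01$ and $Z+|z-z'|<x_*$, where $x_*=0.28$, $0.294$ and $0.5791$ respectively. On $[0.19,x_*]$ no neuron fires, $G\le G(x_*)<y_0$, and $|G'+1-c|<1$. Hence, as long as $Z\ge\theta$, the gap does not grow and $Z$ drops by at least $y_0-G(x_*)$ per step. This proves (C).

The inequalities in (A) and (B) follow from $0<G'<0.31$ on $[0.05,0.68]$, from $G(v)<0.13$, and from the values $G(b)\approx0.041891$, $0.040879$ and $0.116800$. Finally, $b$ and $v$ have exactly six decimal places. If $x$ has exactly $j\ge6$ decimal places, then $f(x)$ has exactly $3j$, because of its term $-x^3$. The orbits of $b$ and $v$ therefore never hit $d$.

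In Sections II–IV we clip each input $\sigma\xi_{i,n}$ to $[-w,w]$. At a given step this alters some input with probability at most $2Ne^{-w^2/2\sigma^2}\le\sigma^4$. It changes $\Pr(\tau\le n)$ by at most $n\sigma^4$, which the stated bounds absorb. The hypotheses of Theorems 1 and 2 imply $\sigma\le w\le h$ and $\epsilon\le h$. The constant $h$ is always chosen last.

**Lemma 1.** *Assume (C). There is $0<\eta<\min(p,1-p,\nu)$ with the following property for all $N$ and all $\epsilon\le\eta$. Suppose that at time $m$*

$$
|x_{i,m}-d|\le\eta,\quad |y_{i,m}-y_0|\le\eta\quad\text{for all }i,\qquad |q_m-p|\le\eta .\tag{3}
$$

*If the stimulus and the noise inputs are at most $\eta$ in modulus during the next $M$ steps, then $\tau\le m+M$.*

*Proof.* At time $m+1$, the neurons that have fired are at $b+O(\eta)$ and the others are at $v+O(\eta)$. Suppose the groups are within $O(\eta)$ of $z_j$ and $z_j'$ at time $m+j$, with $j<M$. Then $X_{m+j}=Z_j+O(\eta)$, and each $y_i$ is $y_0+O(\eta)$. For small $\eta$, each neuron uses the same branch of $f$ as its reference point, so the estimate persists for one more step. Thus $X_{m+M}=Z_M+O(\eta)<\theta$. ∎

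We call (3) a *lethal split*. The next lemma shows that the window for it has width at least of order $\sigma$, however large $N$ is. Let $\Phi$ be the standard normal distribution function. Choose $L$ with $\Phi(-L)<p-\eta/2$ and $\Phi(L)>p+\eta/2$, and put $N_0=4/\eta^2$.

**Lemma 2.** *Let $N\ge N_0$ and $\sigma\le1/2$. Let $\alpha_1,\dots,\alpha_N$ be 2-Lipschitz functions on an interval, all at most $d-L\sigma$ at its left end and at least $d+L\sigma$ at its right end. There is a set of arguments $u$, of measure at least $\eta\sigma$ and depending only on these functions, with the following property. For each such $u$, with probability at least $1/2$, the fraction of indices satisfying $\alpha_i(u)+\sigma\xi_i\ge d$ is within $\eta$ of $p$.*

*Proof.* Without clipping, the expected fraction is

$$
F(u)=N^{-1}\sum_i\Phi\big((\alpha_i(u)-d)/\sigma\big).
$$

This function is $(1/\sigma)$-Lipschitz and sweeps the interval $[p-\eta/2,p+\eta/2]$. It therefore lies in that interval on a set of measure at least $\eta\sigma$. By Chebyshev's inequality, the actual fraction differs from $F(u)$ by more than $\eta/2$ with probability at most $1/(N\eta^2)\le1/4$. Clipping costs at most $\sigma^4<1/4$. ∎

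## III. Burst termination in the absence of stimulation

Here we prove Theorem 1. By (A) and (B), there is a slightly enlarged interval $K=[b-\gamma,v+\gamma]\subset(\theta,\infty)$ that both closed branches of $f$ map into its interior, and on which

$$
1<s<1+G'<s_1,\qquad |G'+1-c|\le\lambda<1
$$

for suitable constants $s,s_1,\lambda$. In particular, a single neuron can leave $K$ within $n\le h/\epsilon$ steps only through a noise input of order one. This has probability at most $2ne^{-\mathrm{const}/\sigma^2}$.

We fix a realization of the clipped noise and regard the trajectory as a function of $t=X_0$. All times are at most $n$, and $\delta=\epsilon+w$ satisfies $n\delta\le h$.

**Coherence.** Set $W=4w/(1-\lambda)$ and

$$
R_m=\{t\in[b,v]:\ |X_j-d|>W\text{ for all }j<m\}.
$$

For $t\in R_m$ and $j\le m$, we claim that all neurons lie in $K$ and $\Delta_j\le W$.

Suppose this holds up to time $j<m$. Then all neurons are on the same side of $d$ as $X_j$. Their recovery variables differ from one another by at most $\epsilon jW\le hW$, and from $y_0$ by $O(h)$. For small $h$ we obtain

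$$
\Delta_{j+1}\le\lambda W+hW+2w\le W,\qquad x_{i,j+1}=f(x_{i,j})+O(h)\in K .
$$

This proves the claim, and also gives $X_{j+1}=f(X_j)+O(h)$.

**Expansion and distortion.** Call the components of $R_m$ the *$m$-pieces*. On each of them, the trajectory up to time $m$ is smooth in $t$. Denote $t$-derivatives by dots. We claim that

$$
|\dot x_{i,j}-\dot X_j|\le\dot X_j\quad(j\le m),\qquad
\frac{\dot X_{j+1}}{\dot X_j}=1+G'(X_j)+O(\delta)\in[s,s_1]\quad(j<m).\tag{4}
$$

Initially $\dot x_{i,0}=\dot X_0=1$. If the claim holds up to time $j$, then $|\dot y_{i,j}|\le2\epsilon\sum_{l<j}\dot X_l=O(\epsilon)\dot X_j$. Differentiating Eq. (1) and using $\Delta_j\le W$ gives

$$
\dot x_{i,j+1}=(G'(X_j)+1-c)\,\dot x_{i,j}+c\dot X_j+O(\delta)\dot X_j .
$$

Averaging over $i$ gives the second part of (4). Subtracting the average gives $|\dot x_{i,j+1}-\dot X_{j+1}|\le(\lambda+O(\delta))\dot X_j\le\dot X_{j+1}$, which completes the induction.

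For $t,t'$ in one $m$-piece we have $|X_j(t)-X_j(t')|\le|K|s^{j-m}$. The errors $O(\delta)$ in (4) add up to $O(h)$. Summing logarithms therefore yields

$$
\dot X_m(t)/\dot X_m(t')\le C_0,\tag{5}
$$

with $C_0$ uniform for small $h$.

**Growth of pieces.** We show that

$$
\Lambda_m:=\sum_{m\text{-pieces }Q}\frac{|Q|}{|X_m(Q)|}\le\Lambda\tag{6}
$$

for a constant $\Lambda$. Choose $k$ with $4C_0\le s^k$. Since $X_m$ is increasing on a piece, each step divides a piece into at most two. By (4) and (5), each $(m+k)$-piece inside $Q$ contributes at most $\frac14|Q|/|X_m(Q)|$ to $\Lambda_{m+k}$.

There is $\ell>0$ such that a piece with $|X_m(Q)|<\ell$ contains at most two $(m+k)$-pieces. Indeed, at the first of these $k$ steps at which its image meets $[d-W,d+W]$, the whole image is within $O(\ell+h)$ of $d$. The remaining parts, at most two, then follow the orbits of $b$ and $v$ to within $O(\ell+h)$ for at most $k$ steps. By (A), they are not cut again if $\ell$ and $h$ are small.

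Every other piece contains at most $2^k$ pieces at time $m+k$. Hence $\Lambda_{m+k}\le\Lambda_m/2+2^k\beta/\ell$. Together with $\Lambda_m\le2^m$, this proves (6).

**Upper bound.** By (5) and (6),

$$
|R_m\setminus R_{m+1}|\le2WC_0\Lambda .\tag{7}
$$

Since $t\in R_n$ implies $\tau>n$, we obtain $\Pr(\tau\le n)=O(wn)$.

**Lower bound.** For small $h$, Eq. (7) gives $|R_m|\ge\beta/2$. By (6), the pieces whose images have length at least $\ell_1=\beta/(4\Lambda)$ then have total length at least $\beta/4$. Call these pieces *long*.

For $m\ge1$, let $\alpha_i(t)=x_{i,m}(t)-\sigma\xi_{i,m-1}$ be the potentials before the last noise input, and let $A_m(t)$ be their mean. Fix $0<\kappa\le\eta/2$ with $s(\ell_1-3\kappa)\ge\sqrt s\,\ell_1$. Call an $m$-piece $Q$ *crossing* if $A_m(Q)\supset[d-\kappa,d+\kappa]$. The $m$-pieces, the functions $\alpha_i$ and the crossing property are all determined by the noise that precedes the inputs $\xi_{i,m-1}$.

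Suppose a long piece $Q$ is not crossing. For small $h$, the interval $X_m(Q)$ then lies in $(d-2\kappa,\infty)$ or in $(-\infty,d+2\kappa)$. So $Q$ contains an $(m+1)$-piece whose image has length at least

$$
s(|X_m(Q)|-3\kappa)\ge\sqrt s\,|X_m(Q)| .
$$

Images have length at most $|K|$. Within a bounded number $k_1$ of steps we therefore reach a long crossing piece $Q'\subset Q$. By (4) and (5), $|Q'|\ge|Q|\,\ell_1s_1^{-k_1}/(C_0|K|)$. Thus, for every noise realization, the lengths of the crossing pieces in any block of $k_1+1$ consecutive times in $[1,n]$ add up to at least a constant $c_1>0$.

Now condition on the noise preceding the inputs $\xi_{i,m-1}$. On a crossing piece $Q$, use $u=A_m(t)\in[d-\kappa,d+\kappa]$ as the parameter. By (4), the $\alpha_i$ are 2-Lipschitz in $u$, and they equal $u+O(w)$. For small $h$, Lemma 2 applies and the first two conditions in (3) hold throughout this range. By (5), the set given by Lemma 2 corresponds to a set of $t$ of measure at least $\eta\sigma|Q|/(C_0|K|)$. Consequently,

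$$
\Pr(X_0\in R_m,\ \text{lethal split at }m)\ \ge\ \frac{\eta\sigma}{2\beta C_0|K|}\;E\!\!\sum_{\text{crossing }m\text{-pieces }Q}\!\!|Q| .
$$

These events are disjoint for different $m$, because a split at time $m$ forces $|X_m-d|\le W$. We sum over $1\le m\le n-M$ and apply Lemma 1. This gives

$$
\Pr(\tau\le n)\ge\frac{c_1\eta\sigma}{2\beta C_0|K|}\left\lfloor\frac{n-M}{k_1+1}\right\rfloor ,
$$

which proves Theorem 1. ∎

## IV. Response to a weak common stimulus

We turn to Theorem 2. For set 1, Eq. (1) can be written as

$$
\begin{gathered}
x_{i,n+1}=1.3X_n-0.085-0.2H(x_{i,n}-d)+\chi(x_{i,n})+r_{i,n},\\
\chi(x)=u/300-u^3,\qquad u=x-11/30,
\end{gathered}\tag{8}
$$

where $r_{i,n}=I_n+\sigma\xi_{i,n}-(y_{i,n}-y_0)-1/13500$.

We use times up to $\min(\tau,5n)$ only. The estimates below keep all potentials in $[0,1]$, so inductively $|y_i-y_0|\le5h$. For small $h$ this gives

$$
|r_i|\le0.0011,\qquad |r_i-r_j|\le12h\le10^{-5}.
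$$

Call a time $m$ *compact* if $\Delta_m\le10^{-3}$ and $X_m\le0.502$.

**Lemma 3.** *Let $m$ be compact, with $X_m\ge\theta$.*

*(a) If there is no split at $m$, then $m+1$ is compact and $\Delta_{m+1}\le0.09\Delta_m+12h$. If moreover $X_m\ge0.29$, then $X_{m+1}\ge0.29$.*

*(b) If there is a split with firing fraction $q$, then exactly the other neurons fire at $m+1$. A fraction $q'\le q$ fires at $m+2$, and $q'=0$ if $q>0.47$. No neuron fires at $m+3$ or $m+4$, and $X$ stays above $\theta$ up to time $m+4$. The time $m+5$ is compact, with $\Delta_{m+5}\le0.0007$. If $q\notin[0.25,0.47]$, then $X_{m+5}\ge0.29$.*

*Proof.* (a) The potentials lie in $[0.199,0.503]$, where $|\chi'|\le0.09$. This gives the bound on $\Delta_{m+1}$.

The new mean is within $0.0011$ of the average of the $f(x_i)$. It is therefore at most $v+0.0011<0.502$, and it is at least $b-0.0011>0.29$ if all neurons fire. If none fires, then $\chi\ge-0.0004$ gives

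$$
X_{m+1}\ge1.3X_m-0.0865,\tag{9}
$$

which preserves the inequality $X\ge0.29$.

(b) Count time from $m$. At time 0 all potentials lie in $[0.449,0.451]$. Substituting in Eq. (8) gives these enclosures.

| Time | Neurons that fired at time 0 | Other neurons | $X$ |
|---|---|---|---|
| 1 | $[0.297,0.303]$ | $[0.497,0.503]$ | $[0.497,0.503]-0.2q$ |
| 2 | $[0.559,0.571]-0.26q$ | $[0.357,0.369]-0.26q$ | $[0.357,0.369]-0.058q$ |

They prove the claims about firing at times 1 and 2.

At time 2 we have $-0.008\le\chi(x_i)\le0.0001+0.02q$. The upper bound uses $u\ge-(0.01+0.26q)$ and the convexity of the cube. Also, $1.3X_2-0.085\in[0.3791,0.3947]-0.0754q$. Since firing at time 2 requires $q\le0.47$, it follows that

$$
x_{i,3}\in[0.134,0.396],\qquad X_3\ge0.37-0.0754q-0.2q'\ge0.24 .
$$

On this interval $-0.0001\le\chi\le0.0119$. Hence $x_{i,4}\in[0.225,0.443]$ and $\Delta_4\le0.0121$. On the latter interval $|\chi'|\le0.057$, so $\Delta_5\le0.0007$. As in (a), $X_5\le0.502$.

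If $q\notin[0.25,0.47]$, the displayed bound gives $X_3\ge0.29$. Two applications of Eq. (9) then give $X_5\ge0.29$. ∎

Define *marked times* by $t_0=0$, with $t_{k+1}=t_k+5$ if there is a split at $t_k$ and $t_{k+1}=t_k+1$ otherwise. By Lemma 3 they are compact up to termination, and termination can occur only at a marked time.

The last stimulus before $t_{k+1}$ shifts all neurons by the same uniform random amount. Condition on all other inputs before $t_{k+1}$. The threshold then separates neurons $i$ and $j$ at time $t_{k+1}$ with probability at most

$$
|x_{i,t_{k+1}}-x_{j,t_{k+1}}|/(2\nu).\tag{10}
$$

**The burst cannot end much sooner than $1/\sigma$.** Let $D_m$, $V_m$ and $B_m$ be the averages of $|x_i-x_j|$, $|y_i-y_j|$ and $\sigma|\xi_i-\xi_j|$ over all $N^2$ ordered pairs at time $m$. Let $\pi_m=2q_m(1-q_m)$ be the fraction of pairs separated by the threshold. Let $T$ be the smaller of $n$ and the first $k$ with $X_{t_k}<\theta$. Put

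$$
\Sigma_D=E\sum_{k\le T}D_{t_k},\qquad \Sigma_\pi=E\sum_{k\le T}\pi_{t_k},\qquad \Gamma=E\sum_{m<t_T}(V_m+B_m).
$$

The event $\{k+1\le T\}$ is known at time $t_k$, and $D_0=\pi_0=0$. Thus Eq. (10) gives $\Sigma_\pi\le500\Sigma_D$.

By Lemma 3, at most a fraction $2\pi_{t_k}$ of the pairs is separated at some time in $[t_k,t_{k+1})$. These pairs end within $0.0007$ of each other. For the remaining pairs we use $|\chi'|\le0.09$ at time $t_k$, and $|\chi'|\le1/4$ on the whole range $[0.097,0.571]$ at the other times. We obtain

$$
D_{t_{k+1}}\le0.09D_{t_k}+0.0014\,\pi_{t_k}+\sum_{t_k\le m<t_{k+1}}(V_m+B_m).
$$

Summing gives $\Sigma_D\le0.79\Sigma_D+\Gamma$. Hence $\Sigma_\pi=O(\Gamma)$.

At every time before $t_T$ we also have $D_{m+1}\le D_m/4+\beta\pi_m+V_m+B_m$. Moreover, $\sum_{m<t_T}\pi_m\le3\sum_{k\le T}\pi_{t_k}$. Therefore $E\sum_{m\le t_T}D_m=O(\Gamma)$. Since $V_m\le\epsilon\sum_{j<m}D_j$, $EB_m\le2\sigma$ and $t_T\le5n$, we get

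$$
\Gamma\le O(\epsilon n)\,\Gamma+10\sigma n .
$$

For small $h$ this implies $\Gamma\le20\sigma n$, so $\Sigma_\pi=O(\sigma n)$.

By Lemma 3, the event $\tau\le n$ requires a split with $q\in[0.25,0.47]$ at some $t_k$ with $k\le T$. Such a split has $\pi_{t_k}\ge3/8$. Markov's inequality now gives $\Pr(\tau\le n)=O(\sigma n)$.

**The burst cannot last much longer than $1/\sigma$.** We show that, from any marked time, the population terminates within a bounded number of steps with conditional probability at least $\mathrm{const}\cdot\sigma$.

First consider the scalar system $x\mapsto f(x)+I$ with controls $|I|<\nu/2$. Start it in the disjoint union of $[0.199,d]$ and $[d,0.503]$, using the corresponding branch at $d$. After one step, the reachable set is an interval of length $\nu$. As long as it avoids $d$ and contains no point below $\theta$, it remains an interval and gains at least $\nu$ in length per step, because $f'>1$. Hence some finite control sequence leads either below $\theta$ or exactly to $d$, without meeting $d$ at an intermediate step.

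An unsplit population obeys $x_i\mapsto f(x_i)+I+O(\Delta+h)$. By continuity, and by compactness of the set of starting points, finitely many control sequences suffice with a common tolerance $0<\kappa<\eta/4$. More precisely, suppose that $h$ is small, that the population is unsplit at a marked time with $\Delta\le\kappa$, and that the stimuli are within $\kappa$ of the appropriate sequence. Then one of two things happens:

- The mean falls below $\theta$.
- The potentials $\alpha_i$ just before the last stimulus and noise input lie within $3\nu/4$ of $d$ and within $\eta/2$ of one another.

Now start from any marked time. By Eq. (10), applied to the two extreme neurons, each following marked time is unsplit with conditional probability at least $1/2$. By Lemma 3(a), a bounded number of consecutive unsplit times leads to termination or to $\Delta\le\kappa$. The stimuli then follow the required control sequence with probability bounded below.

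In the second case above, we leave the last stimulus free and apply Lemma 2 to the functions $I\mapsto\alpha_i+I$ on $[-\nu,\nu]$. This yields a lethal split with probability at least $\eta\sigma/(4\nu)$. With probability $(\eta/\nu)^M$, the next $M$ stimuli are small enough for Lemma 1.

So there are constants $M_1,c_2>0$ such that termination occurs within $M_1$ steps of any marked time with conditional probability at least $c_2\sigma$. Marked times are at most five steps apart. For the clipped noise we conclude that

$$
\Pr(\tau>n)\le(1-c_2\sigma)^{\lfloor n/(M_1+5)\rfloor}.
$$

Removing the clipping adds at most $n\sigma^4\le\sigma^2$. This proves Theorem 2. ∎

## V. Summary and discussion

Weak noise, large size and strong transverse contraction do not together guarantee that the Gaussian MF model predicts the duration of a burst. In set 1, the fast transverse multiplier is at most $0.05$ in modulus on $[b,v]$, and $y_0$ lies a fixed distance before the end of the deterministic active phase. Nevertheless, the weakly stimulated network terminates on the time scale $1/\sigma$ when $\epsilon\ll\sigma$. The relevant scale is the width of the population, of order $\sigma$, which averaging over neurons does not reduce.

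Two natural repairs of the closure do not help. Restoring the variance of the step term is covered by Theorem 3. Adding the averaged noise, of variance $\sigma^2/N$, to the unstimulated equation for $m_x$ amounts to applying a stimulus. By Theorem 3, it produces termination within $n\le h/\epsilon$ steps with probability at most $2n\exp(-\nu^2N/2\sigma^2)$. In the range of Theorem 1, the exact system terminates with probability at least $\sigma n/C$.

The results have several limits. The constants are not optimized, and $\sigma$ and $\epsilon$ must be small. We make no claim about the combination $c=1$, $d=0.45$, $\epsilon=0.01$ simulated in Ref. [4]. The population is prepared in synchrony at the level $y_0$, and we do not follow it there from the onset of a spontaneous burst. Without a stimulus, the argument uses only the first approach to the threshold. This leaves the factor $\sqrt{\ln(N/\sigma)}$ in Theorem 1, and it does not show that termination has probability close to one.

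## Appendix

We prove Theorem 3. Write $m=m_x$, $\rho=\sqrt{S_x}$, $u=m-11/30$ and $\zeta=m-0.295$. Let $P=\Phi((m-d)/\rho)$, with $P=H(m-d)$ if $\rho=0$, and let $\varphi$ be the standard normal density. A prime on an MF variable denotes its value at the next step.

We show that the complete closure preserves the region

$$
0.295\le m\le0.51,\qquad \rho\le\min(0.115,\ 0.06+\zeta),\tag{11}
$$

which contains the initial state. As long as (11) holds and $\epsilon n\le h$, we have $|m_y-y_0|\le h$ and $\sqrt{S_y}\le h$. Equation (8) and the triangle inequality for standard deviations give

$$
m'=1.3m-0.085+\chi(m)-3u\rho^2-0.2P+r,\qquad |r|\le0.0011,\tag{12}
$$

$$
\rho'\le0.2\sqrt{P(1-P)}+\sqrt{\operatorname{Var}\chi}+2h,\tag{13}
$$

where

$$
\operatorname{Var}\chi=\rho^2\left[(1/300-3u^2-3\rho^2)^2+18u^2\rho^2+6\rho^4\right].
$$

In the region (11), $\sqrt{\operatorname{Var}\chi}\le0.125\rho$. This improves to $0.078\rho$ when $m<d$. In particular, $\rho'\le0.115$.

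Equation (12) gives $m'\le0.504$ for $m<d$. For $m\ge d$ we have $P\ge1/2$, so $m'\le0.48$. It remains to show that $\zeta'\ge0$ and $\rho'\le0.06+\zeta'$. We use

$$
0.2\sqrt{P(1-P)}\le0.05+0.15\min(P,1-P),\tag{14}
$$

which follows from $(1-5P)^2\ge0$ and symmetry.

**The case $m<d$.** We first show that

$$
P\le0.005+3.5\zeta .\tag{15}
$$

For $\zeta\le0.055$ we have $P\le\Phi(-t)$, where $t=(0.155-\zeta)/(0.06+\zeta)$. The $\zeta$-derivative of this bound is $\varphi(t)(1+t)^2/0.215$. It increases until $t=1$, and then stays above 4 up to $\zeta=0.055$. Thus $\Phi(-t)-3.5\zeta$ is largest at an endpoint. At the two endpoints, $\Phi(-t)<0.005$ and $\Phi(-t)<0.193$ respectively, and both satisfy (15).

For $\zeta\ge0.055$ we have $P\le\Phi(-(0.155-\zeta)/0.115)$. The slope of this bound is below $3.5$, which completes the proof of (15).

Now Eqs. (12) and (15) give

$$
\zeta'\ge1.3\zeta+0.002-0.25\rho^2-0.2P\ge0.5\zeta\ge0,
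$$

where we used $0.25\rho^2\le0.0009+0.07\zeta$. Combining the first of these inequalities with (13)–(15) and $0.25\rho^2\le0.029\rho$, we find

$$
\rho'-\zeta'\le0.04975+0.075(\rho-\zeta)+0.032\rho+2h\le0.058+2h<0.06 .
$$

**The case $m\ge d$.** Put $e=m-d$ and $\bar P=1-P$. On $[d,0.51]$ the function $1.3m+\chi(m)$ has slope at least $1.24$, and $3u\rho^2\le0.05\rho$. Therefore

$$
\zeta'\ge0.0035+1.24e+0.2\bar P-0.05\rho .
$$

We have $1.24e+0.05\bar P\ge0.18\rho$. This is immediate if $e\ge\rho/6$. Otherwise it follows from $\bar P\ge0.43$ and $\rho\le0.115$. Hence

$$
\zeta'\ge0.0035+0.15\bar P+0.13\rho>0,
$$

and Eqs. (13) and (14) give $\rho'\le0.05+\zeta'$. This proves the theorem for the complete closure.

**The published closure.** Its mean also obeys Eq. (12). The bounds on $m'$ above used only (11) and (12), so it suffices to preserve $\rho\le0.06$. For set 1, its equations for the second moments can be grouped as

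$$
\begin{aligned}
S_x'&=\operatorname{Var}\chi-0.4\,(0.095-0.25m)\,\rho\,\varphi\big((d-m)/\rho\big)+\sigma^2+S_y+O(|U|),\\
U'&=(1/300-3u^2-3\rho^2-\epsilon)\,U-S_y+O(\epsilon),\\
S_y'&=S_y+\epsilon^2S_x+2\epsilon U .
\end{aligned}
$$

The coefficient of $U$ in the second equation is less than $1/2$ in modulus. By induction, $|U|$ and $|S_y|$ are $O(\epsilon)$ for $\epsilon n\le h$. Thus, if $\rho\le0.06$ and $m\in[0.295,0.51]$,

$$
S_x'\le0.016\rho^2+0.0052\rho+O(h)<0.06^2 .
$$

This completes the proof. ∎

## References

[1] H. Hasegawa, Phys. Rev. E **67**, 041903 (2003).

[2] M. A. Zaks, X. Sailer, L. Schimansky-Geier, and A. B. Neiman, Chaos **15**, 026117 (2005).

[3] S. De Monte, F. d'Ovidio, H. Chaté, and E. Mosekilde, Phys. Rev. Lett. **92**, 254101 (2004).

[4] I. Franović, O. V. Maslennikov, I. Bačić, and V. I. Nekorkin, *Mean-field dynamics of a population of stochastic map neurons*, arXiv:1703.01964 (2017).

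[5] M. Courbage, V. I. Nekorkin, and L. V. Vdovin, Chaos **17**, 043109 (2007).

[6] G. S. Medvedev and S. Zhuravytska, Biol. Cybern. **106**, 67 (2012); arXiv:1111.0642.

[7] J. Teramae and Y. Kuramoto, Phys. Rev. E **63**, 036210 (2001); arXiv:nlin/0102006.

[8] Y. Zhang, Z. G. Nicolaou, J. D. Hart, R. Roy, and A. E. Motter, Phys. Rev. X **10**, 011044 (2020); arXiv:1911.07871.

[9] A. Politi, R. Livi, G.-L. Oppo, and R. Kapral, Europhys. Lett. **22**, 571 (1993).

[10] M. Cencini and A. Torcini, Physica D **208**, 191 (2005).

[11] M. Uzuntarla, J. J. Torres, A. Calim, and E. Barreto, Neural Netw. **110**, 131 (2019); arXiv:1806.04258.

[12] G. Keller and C. Liverani, J. Stat. Phys. **135**, 519 (2009).

[13] A. Lasota and J. A. Yorke, Trans. Amer. Math. Soc. **186**, 481 (1973).

[14] N. Chernov and R. Markarian, *Chaotic Billiards* (American Mathematical Society, Providence, 2006).
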